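\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\eps}{\varepsilon}
\title{\textbf{Optimal convergence rates for maxima of dynamic bivariate elliptical copulas}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\bf Abstract.}~~For normal copulas with correlations $1-m(i/n)/\log n$, where $m$ is positive, monotone and continuous, Wang, Liao and Peng showed that normalized maxima approach their limit at the rate $\log\log n/\log n$. We ask how fast the same limit can be reached when the correlations are arbitrary and the normal family is replaced by any fixed elliptical family. For every positive continuous $m$, we prove that the uniform error is never $o(1/(\log n\log\log n))$. No regularity of the radial distribution is assumed. If $m$ is also non-constant and H\"older continuous, an explicit elliptical family with suitable correlations attains the rate $1/(\log n\log\log n)$, whereas the best rate for normal copulas is $1/\log n$.
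\end{quote}

\section{Introduction}\label{sec1}

Let $R$ be a positive random variable, and let $\Psi$ be uniform on $(-\pi,\pi]$ and independent of $R$. The elliptical vector with radius $R$ and correlation $\rho\in[-1,1]$ is
\begin{equation}\label{model}
(X,Y)=\big(R\cos(\Psi-\theta),\,R\cos(\Psi+\theta)\big),\qquad \rho=\cos2\theta,\quad 0\le\theta\le\pi/2 .
\end{equation}
Its components have a common continuous distribution function $F$, which does not depend on $\rho$. The choice $\P(R>r)=e^{-r^2/2}$ gives the normal copulas. Throughout, the law of $R$ is fixed: it depends on neither the observation nor the sample size. Let $(X_{ni},Y_{ni})$, $1\le i\le n$, be independent vectors of the form \eqref{model} with non-random correlations $\rho_{ni}=\cos2\theta_{ni}$, and put
\[
G_n(x,y)=\P\Big(n\big(\max_{1\le i\le n}F(X_{ni})-1\big)\le-x,\ n\big(\max_{1\le i\le n}F(Y_{ni})-1\big)\le-y\Big),\qquad x,y\ge0 .
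\]

H\"usler and Reiss (1989) found that normal maxima stay dependent in the limit if the correlation satisfies $(1-\rho_n)\log n\to\lambda<\infty$. Frick and Reiss (2013) gave the copula form of this theorem, and Hashorva (2005) obtained the same limit for elliptical arrays with radius in the Gumbel domain of attraction. Correlations that vary within a row produce max-mixtures of H\"usler--Reiss laws; see Engelke et al.\ (2015). In particular, Liao et al.\ (2016a) considered the dynamic normal copula with
\begin{equation}\label{dyn}
\rho_{ni}=1-\frac{m(i/n)}{\log n},
\end{equation}
where $m$ is positive and continuous on $[0,1]$, and proved that $G_n$ converges to
\begin{equation}\label{limit}
G(x,y)=\exp\left(-\int_0^1\left[x\,\Phi\Big(\sqrt{m(s)}+\frac{\log(x/y)}{2\sqrt{m(s)}}\Big)+y\,\Phi\Big(\sqrt{m(s)}+\frac{\log(y/x)}{2\sqrt{m(s)}}\Big)\right]ds\right).
\end{equation}
Here $\Phi$ is the standard normal distribution function, and $\phi$ will denote its density.

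The known rates in these limit theorems are slow. For identically distributed normal rows, Hashorva et al.\ (2016) derived expansions with leading term of order $1/\log n$, and Liao and Peng (2014) studied the uniform rate. Under \eqref{dyn} with monotone $m$, Wang et al.\ (2017, Theorem 2.1) showed that, for $x,y>0$, the difference $G_n(x,y)-G(x,y)$ is asymptotic to a positive multiple of $\log\log n/\log n$. Liao and Peng (2015) obtained the same order under linear normalization. For other limits, there are expansions for elliptical arrays with radius in the Weibull domain (Liao et al., 2016b) and for the tail dependence of correlation mixtures of $t$ copulas (Manner and Segers, 2011).

This paper determines how far the rate of Wang et al.\ (2017) can be improved among elliptical copulas. We keep the limit \eqref{limit}, leave the law of $R$ and all the $\rho_{ni}$ free, and study
\[
\Delta_n=\sup_{x,y\ge0}|G_n(x,y)-G(x,y)| .
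\]
Suppose that $m$ is positive, non-constant and H\"older continuous. Then a better choice of normal correlations gains one factor $\log\log n$, a better radius gains a second, and no further gain in order is possible. We know of no earlier lower bound covering all radii and all correlation arrays, and of no earlier fixed elliptical family shown to reach such a limit faster than $1/\log n$.

Section \ref{sec2} states the results and gives an example. Section \ref{sec3} contains the proofs.

\section{Main Results}\label{sec2}

We begin with the lower bound. The radius need not have a density or belong to a domain of attraction.

\begin{theorem}\label{thm1}
Let $m$ be positive and continuous on $[0,1]$. There is a constant $c_m>0$, depending only on $m$, with the following property. For every law of $R$ and every array $(\rho_{ni})$ for which $\Delta_n\to0$,
\begin{equation}\label{sumbound}
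\sum_{j=1}^k\Delta_{2^j}\ge c_m\log\log k\qquad\text{for all large }k .
\end{equation}
Consequently, for every law of $R$ and every array $(\rho_{ni})$,
\begin{equation}\label{limsup}
\limsup_{n\to\infty}\,(\log n)(\log\log n)\,\Delta_n\ge c_m\log2 .
\end{equation}
\end{theorem}

The second theorem shows that this order is attained. The correlations keep the form \eqref{dyn}, with a different scale and a slightly moved grid.

\begin{theorem}\label{thm2}
Let $m$ be positive, non-constant and H\"older continuous with exponent $\gamma\in(0,1]$ on $[0,1]$. Fix $p>6+4/\gamma$ and let
\begin{equation}\label{radius}
\P(R>r)=r^{-(\log\log r)^p},\qquad r\ge e .
\end{equation}
There are numbers $L_n\sim\frac12(\log\log n)^p$ and points $s_{ni}\in[0,1]$ with $\max_i|s_{ni}-i/n|\to0$ such that the correlations
\begin{equation}\label{design}
\rho_{ni}=1-\frac{m(s_{ni})}{L_n}
\end{equation}
give
\[
\Delta_n=O\Big(\frac1{\log n\,\log\log n}\Big).
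\]
\end{theorem}

For comparison, the same tools show that normal copulas cannot reach this rate.

\begin{theorem}\label{thm3}
Let $\P(R>r)=e^{-r^2/2}$, and let $m$ be positive and continuous on $[0,1]$.
\begin{itemize}
\item[(i)] There is $c_m'>0$ such that $\Delta_n\ge c_m'/\log n$ for all large $n$ and all $\rho_{n1},\dots,\rho_{nn}$.
\item[(ii)] If $m$ is also non-constant and H\"older continuous, then $\Delta_n=O(1/\log n)$ for some correlations \eqref{design} with $L_n\sim\log n$ and $\max_i|s_{ni}-i/n|\to0$.
\end{itemize}
\end{theorem}

\begin{example}
Take $m(s)=1+s$, as in Example 2.1 of Wang et al.\ (2017). Normal copulas with \eqref{dyn} have pointwise error of order $\log\log n/\log n$. The best normal correlations give the uniform rate $1/\log n$. The radius \eqref{radius} with $p=11$ and the correlations \eqref{design} give $\Delta_n=O(1/(\log n\log\log n))$, and no elliptical family can turn this $O$ into $o$.
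\end{example}

\begin{remark}
The rate can be explained informally as follows. Near the level $1/n$, an elliptical tail resembles a power tail with some index $\nu$. The drift of this index costs an error of order $d\log\nu/d\log n$, so $\nu$ should grow slowly. On the other hand, a power tail produces extremal $t$ laws rather than H\"usler--Reiss laws. When $m$ is non-constant and H\"older continuous, moving the grid reduces this second error to $\exp(-\nu^{c})$. It then suffices to let $\nu$ be a power of $\log\log n$, which makes the drift of order $1/(\log n\log\log n)$. The proof of Theorem \ref{thm1} shows that both errors are present for every radius.
\end{remark}

\begin{remark}
The lower bounds hold, with one third of the constants, under any strictly increasing normalization of the two maxima, such as linear or power normalization. Indeed, let $H_n$ be the distribution function of the normalized maxima, and let $H$ have continuous margins and the copula $G(-\log u,-\log v)$. Copulas are $1$-Lipschitz in each argument, so the copulas of $H_n$ and $H$ differ by at most $3\sup|H_n-H|$. Hence $\Delta_n\le3\sup|H_n-H|+O(1/n)$.
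\end{remark}

\begin{remark}
Theorem \ref{thm1} bounds $\Delta_n$ on average and along a subsequence, not for each $n$. We do not determine the best constants, and our upper bounds do not cover constant $m$. Theorem \ref{thm1} fails if $m$ is allowed to be an arbitrary measurable function with values in $(0,\infty]$; see Remark \ref{rem-t}.
\end{remark}

\section{Proofs}\label{sec3}

We write $\Fb=1-F$. The letters $c,C$, with or without subscripts, denote positive constants that depend only on $m$, and also on $p$ in the proof of Theorem \ref{thm2}. Those without subscripts may change from line to line.

Let $\zeta_\lambda$ be normal with mean $2\lambda$ and variance $4\lambda$, and put
\begin{gather*}
\Lambda_\lambda(x,y)=\E\min(x,ye^{-\zeta_\lambda}),\qquad \Lambda(x,y)=\int_0^1\Lambda_{m(s)}(x,y)\,ds,\\
\Lambda^{(n)}(x,y)=\sum_{i=1}^n\P\Big(F(X_{ni})>1-\frac xn,\ F(Y_{ni})>1-\frac yn\Big).
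\end{gather*}
Then $G=\exp(-x-y+\Lambda)$, and $\Lambda$ is homogeneous of degree one. Since $\zeta_\lambda$ has full support and $\E e^{\zeta_\lambda}=e^{4\lambda}$,
\begin{equation}\label{target}
\chi:=\Lambda(1,1)\in(0,1),\qquad c_0:=\Lambda(\tfrac12,1)-\Lambda(\tfrac12,\tfrac12)>0,\qquad 0\le x-\Lambda(x,y)\le Cx^2/y .
\end{equation}
By independence,
\begin{equation}\label{logG}
\log G_n(x,y)=-x-y+\Lambda^{(n)}(x,y)+O\big((x+y)^2/n\big),\qquad x+y\le n/2,
\end{equation}
with an absolute constant. Also $\Delta_n\ge e^{-1}-(1-1/n)^n\ge c/n$. Therefore, for $n\ge8$, which we assume from now on,
\begin{equation}\label{close}
|\Lambda^{(n)}(x,y)-\Lambda(x,y)|\le C\Delta_n,\qquad 0\le x,y\le2 .
\end{equation}

The lower bounds rest on four lemmas. The first expresses the joint tail as a positive average of the marginal tail, with a kernel that does not involve the law of $R$. Its form recalls the formula of Craig (1991) for the normal tail. Let $\Omega$ be uniform on $(0,\pi/2)$, and put
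\[
W(\theta)=\Big(1+\frac{\tan^2\theta}{\sin^2\Omega}\Big)^{1/2}\ge\frac1{\cos\theta},\qquad W(\pi/2)=\infty .
\]

\begin{lemma}\label{lem1}
For the vector \eqref{model} and $a>0$, we have $\P(X>a,Y>a)=\E\big[\Fb(aW(\theta))/W(\theta)\big]$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lem1}]
Let $\alpha(a)=\arccos\min(1,a/R)$. Given $R$, the events $X>a$ and $Y>a$ restrict $\Psi$ to arcs of half-length $\alpha(a)$ centred at $\theta$ and $-\theta$. Thus, as in Manner and Segers (2011),
\begin{equation}\label{arcs}
\begin{gathered}
\pi\Fb(a)=\E\alpha(a),\qquad \pi\P(X>a,Y>a)=\E(\alpha(a)-\theta)_+,\\
\pi\P(X>a,Y\le a)=\E\min(\alpha(a),\theta).
\end{gathered}
\end{equation}
The cases $\theta=0$ and $\theta=\pi/2$ are immediate. In the other cases, by conditioning and scaling, we may take $R=1$. Write $W=W(\theta)$. We must show that
\[
\int_a^\infty\frac{\mathbf 1(t<\cos\theta)}{\sqrt{1-t^2}}\,dt=\int_a^\infty\E\frac{\mathbf 1(tW<1)}{\sqrt{1-t^2W^2}}\,dt .
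\]
Both integrands vanish for $t\ge\cos\theta$. For $t<\cos\theta$, put $q=t\tan\theta/\sqrt{1-t^2}<1$. Then $1-t^2W^2=(1-t^2)(1-q^2/\sin^2\Omega)$, and the integrands agree because
\[
\frac2\pi\int_{\arcsin q}^{\pi/2}\frac{\sin\omega\,d\omega}{\sqrt{\sin^2\omega-q^2}}=\frac2\pi\int_0^{\sqrt{1-q^2}}\frac{du}{\sqrt{1-q^2-u^2}}=1 .\qedhere
\]
\end{proof}

Let $\iota$ be uniform on $\{1,\dots,n\}$ and independent of $\Omega$. Put $W_n=W(\theta_{n\iota})$ and, for $a>0$ with $x=n\Fb(a)\in(0,2]$,
\[
Z_n(a)=\frac{\Fb(aW_n)}{W_n\Fb(a)}\in[0,1].
\]
Lemma \ref{lem1} gives $\E Z_n(a)=\Lambda^{(n)}(x,x)/x$, so by \eqref{close},
\begin{equation}\label{meanZ}
|\E Z_n(a)-\chi|\le C\Delta_n/x .
\end{equation}
The next lemma takes the place of regularity assumptions on $R$.

\begin{lemma}\label{lem2}
There are $c_1,C_1$ such that, whenever $C_1\Delta_n\le n\Fb(a)\le2$, the variable $Z=Z_n(a)$ satisfies
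\[
\E[Z(1-Z)]\ge c_1,\qquad|\E Z-\chi|\le c_1/2 .
\]
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lem2}]
Let $x=n\Fb(a)$ and $\chi_i=\P(Y_{ni}>a\mid X_{ni}>a)=\E[Z\mid\iota=i]$. Choose $b>a$ with $n\Fb(b)=x/2$, and let $B_i=\{X_{ni}>b,\ a<Y_{ni}\le b\}$. Clearly $\P(B_i)\le\chi_ix/n$. The last expression in \eqref{arcs} is non-increasing in $a$, so also
\[
\P(B_i)\le\P(X_{ni}>b,Y_{ni}\le b)\le\P(X_{ni}>a,Y_{ni}\le a)=(1-\chi_i)x/n .
\]
On the other hand, $\sum_i\P(B_i)=\Lambda^{(n)}(x/2,x)-\Lambda^{(n)}(x/2,x/2)\ge c_0x-C\Delta_n$. If $C_1$ is large enough, it follows that
\begin{equation}\label{middle}
\frac1n\sum_{i=1}^n\min(\chi_i,1-\chi_i)\ge\frac{c_0}2 .
\end{equation}

Fix $i$ with $\theta=\theta_{ni}\in(0,\pi/2)$, and write $\alpha=\alpha(a)$ and $\alpha'=\alpha(a/\cos\theta)$. We claim that, with $0/0=0$,
\begin{equation}\label{pyth}
\alpha-\alpha'\cos\theta\ge\frac{\min(\alpha,\theta)^2}{2\alpha}.
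\end{equation}
If $\alpha\le\theta$, then $\alpha'=0$ and this is clear. Otherwise $\cos\alpha'=\cos\alpha/\cos\theta$, so $\cos\theta\sin\alpha'=(\sin^2\alpha-\sin^2\theta)^{1/2}$. Using twice that $t/\sin t$ increases on $(0,\pi/2)$, we get
\[
\alpha'\cos\theta\le\alpha\Big(1-\frac{\sin^2\theta}{\sin^2\alpha}\Big)^{1/2}\le\alpha\Big(1-\frac{\theta^2}{\alpha^2}\Big)^{1/2}\le\alpha-\frac{\theta^2}{2\alpha},
\]
which proves \eqref{pyth}. On $\{\iota=i\}$ we have $W_n\ge1/\cos\theta$. Hence \eqref{arcs}, \eqref{pyth} and the Cauchy--Schwarz inequality give, on this event,
\[
1-Z\ge\frac{\E(\alpha-\alpha'\cos\theta)}{\E\alpha}\ge\frac12\Big(\frac{\E\min(\alpha,\theta)}{\E\alpha}\Big)^2=\frac12(1-\chi_i)^2 .
\]
Therefore
\[
\E[Z(1-Z)\mid\iota=i]\ge\tfrac12\chi_i(1-\chi_i)^2\ge\tfrac14\min(\chi_i,1-\chi_i)^2 .
\]
This also holds when $\theta_{ni}\in\{0,\pi/2\}$, since then $\chi_i\in\{0,1\}$. By \eqref{middle} and Jensen's inequality, the first assertion holds with $c_1=c_0^2/16$. The second follows from \eqref{meanZ} after enlarging $C_1$.
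\end{proof}

Suppose that $C_1\Delta_n\le1$, and apply Lemma \ref{lem2} with $n\Fb(a)=1$. Since $Z=1$ on $\{W_n=1\}$ and $Z=0$ on $\{W_n=\infty\}$,
\[
\P(W_n=1)\le\E Z^2\le\chi-c_1/2,\qquad\P(W_n<\infty)\ge\E(2Z-Z^2)\ge\chi+c_1/2 .
\]
So there is a unique $\beta_n\in(0,\infty)$ with
\begin{equation}\label{beta}
\E W_n^{-\beta_n}=\chi .
\end{equation}
This number plays the role of a local tail index. On a logarithmic scale, \eqref{meanZ} is an integrated Cauchy functional equation with an error term, and \eqref{beta} is its characteristic equation; compare Lau and Rao (1982) and Gu and Lau (1984). Here the kernel changes with $n$. We compare two rows by using the fact that their convolution operators commute.

\begin{lemma}\label{lem3}
There are $c_2>0$ and $\delta\in(0,1)$, depending only on $m$, such that the following hold if $\Delta_n\le\delta$.
\begin{itemize}
\item[(i)] If $x=n\Fb(a)\in[C_1\Delta_n,2]$ and $w\ge1$, then $\Fb(aw)/\Fb(a)\ge c_2w^{-\beta_n}-C\Delta_n/x$.
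\item[(ii)] If also $\Delta_{2n}\le\delta$, then $|\log(\beta_{2n}/\beta_n)|\le C(\Delta_n+\Delta_{2n})$.
\end{itemize}
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lem3}]
Put $U_n=\log W_n$ and $f(t)=e^{-t}\Fb(e^t)$, with $f(\infty)=0$. The function $f$ is continuous and non-increasing. Let $D_n$ be the half-line $\{t:n\Fb(e^t)\le2\}$, and let $e_n(t)=\E f(t+U_n)-\chi f(t)$. By Lemma \ref{lem1} and \eqref{close},
\begin{equation}\label{err}
|e_n(t)|\le C\Delta_ne^{-t}/n,\qquad t\in D_n .
\end{equation}
Define
\[
A_ng(t)=\E\Big[\beta_n\int_0^{U_n}e^{-\beta_n(U_n-v)}g(t+v)\,dv\,;\ U_n<\infty\Big].
\]
This is a convolution operator whose kernel is non-negative, has mass at most one and is supported on $v\ge0$. In particular, $A_nf\le f$ and $A_nA_{2n}=A_{2n}A_n$.

For fixed finite $U$, the function $K(t)=\beta\int_t^{t+U}e^{-\beta(t+U-v)}f(v)\,dv$ has derivative $\beta[f(t+U)-e^{-\beta U}f(t)-K(t)]$, which is locally bounded uniformly in $U$. Taking expectations and using \eqref{beta} yields
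\begin{equation}\label{ode}
(A_nf)'=\beta_n(e_n-A_nf).
\end{equation}

Next we bound $A_nf$ from below. Suppose that $n\Fb(e^t)\in[C_1\Delta_n,2]$, and let $Z=Z_n(e^t)$ and $V=W_n^{-\beta_n}$. Since $f$ is monotone, $A_nf(t)\ge f(t)\E[Z(1-V)]$. Moreover, $Z(1-V)+V(1-Z)\ge\min(Z,1-Z)\ge Z(1-Z)$. Thus, by Lemma \ref{lem2},
\[
2\E[Z(1-V)]=\E[Z(1-V)+V(1-Z)]+\E Z-\chi\ge c_1/2 .
\]
So $A_nf(t)\ge c_2f(t)$ for such $t$, with $c_2=c_1/4$. At the other points of $D_n$ we have $f(t)\le C_1\Delta_ne^{-t}/n$. Hence
\begin{equation}\label{Alow}
A_nf(t)\ge c_2f(t)-C\Delta_ne^{-t}/n,\qquad t\in D_n .
\end{equation}

For (i), let $t=\log a$ and $u=\log w$, and note that $e^{-t}/n=f(t)/x$. Solving \eqref{ode} and using \eqref{err} gives
\[
f(t+u)\ge A_nf(t+u)\ge e^{-\beta_nu}A_nf(t)-\sup_{v\ge t}|e_n(v)|\ge f(t)\big(c_2w^{-\beta_n}-C\Delta_n/x\big).
\]
This proves (i), because $\Fb(aw)/\Fb(a)\ge f(t+u)/f(t)$.

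For (ii), choose $t_0$ with $n\Fb(e^{t_0})=1$. Then $[t_0,\infty)\subset D_n\cap D_{2n}$, and $e^{-t}/n\le f(t_0)$ on this half-line. Let $g=A_nA_{2n}f=A_{2n}A_nf$. Two applications of \eqref{Alow} give
\[
g(t_0)\ge\big(c_2^2-C\Delta_n-C\Delta_{2n}\big)f(t_0)\ge\tfrac12c_2^2f(t_0)
\]
if $\delta$ is small. Now apply $A_{2n}$ to \eqref{ode}, and $A_n$ to the same equation for row $2n$. All functions involved are bounded on right half-lines, so we may differentiate under the convolutions, and
\[
g'=\beta_n(A_{2n}e_n-g)=\beta_{2n}(A_ne_{2n}-g).
\]
Evaluating at $t_0$ and using \eqref{err}, we obtain
\[
|\beta_n-\beta_{2n}|\,g(t_0)\le C(\beta_n\Delta_n+\beta_{2n}\Delta_{2n})f(t_0).
\]
Thus $|\beta_n-\beta_{2n}|\le C(\Delta_n+\Delta_{2n})\max(\beta_n,\beta_{2n})$, which implies (ii) for small $\delta$.
\end{proof}

So small errors prevent $\beta_n$ from growing quickly. The next lemma shows that they also force it to be large. We may assume that $\delta\le C_1^{-2}$.

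\begin{lemma}\label{lem4}
If $\Delta_n\le\delta$, then $\log(1/\Delta_n)\le C(1+\beta_n)^2$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lem4}]
Write $\beta=\beta_n$, and define $\theta_*\in(0,\pi/4)$ by $\tan\theta_*=(1-\chi)/(4\sqrt{1+\beta})$. For $\theta\le\theta_*$, the inequality $\sin\Omega\ge2\Omega/\pi$ gives
\[
\E[1-W(\theta)^{-\beta}]\le\E\min\Big(1,\frac{\beta\tan^2\theta}{\sin^2\Omega}\Big)\le2\sqrt\beta\tan\theta\le\frac{1-\chi}2 .
\]
By \eqref{beta}, at least $(1-\chi)n/2$ indices therefore satisfy $\theta_{ni}>\theta_*$.

If $\theta>\theta_*$ and $\Psi-\theta\in[\pi/2-2\theta_*,\pi/2-\theta_*]$ in \eqref{model}, then $Y\le0$ and $X\ge R\sin\theta_*$. So for each of these indices and every $a>0$,
\[
\P(X_{ni}>a,Y_{ni}\le0)\ge\frac{\theta_*}{2\pi}\P\Big(R>\frac a{\sin\theta_*}\Big)\ge\frac{\theta_*}{2\pi}\Fb\Big(\frac a{\sin\theta_*}\Big).
\]
Take $x=\Delta_n^{1/2}\in[C_1\Delta_n,1]$ and $n\Fb(a)=x$. By Lemma \ref{lem3}(i),
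\[
x-\Lambda^{(n)}(x,1)\ge\sum_{i=1}^n\P(X_{ni}>a,Y_{ni}\le0)\ge c\,\theta_*x\big(c_2\sin^\beta\theta_*-Cx\big).
\]
By \eqref{target} and \eqref{close}, the left side is at most $Cx^2$. Hence $(\sin\theta_*)^{1+\beta}\le C\Delta_n^{1/2}$. Since $\sin\theta_*\ge c(1+\beta)^{-1/2}$, the lemma follows on taking logarithms.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm1}]
Assume that $\Delta_n\to0$, and choose $j_0\ge3$ with $\Delta_{2^j}\le\delta$ for $j\ge j_0$. Let $\Sigma_k=\sum_{j=1}^k\Delta_{2^j}$ and $B=1+\beta_{2^{j_0}}$. By Lemma \ref{lem3}(ii), there is $C_2$ such that
\[
1+\beta_{2^j}\le B\exp(C_2\Sigma_k),\qquad j_0\le j\le k .
\]
Put $c_m=1/(4C_2)$, and suppose that $\Sigma_k<c_m\log\log k$. Lemma \ref{lem4} then gives $\log(1/\Delta_{2^j})\le CB^2\sqrt{\log k}$ for $j_0\le j\le k$. Consequently,
\[
c_m\log\log k>\Sigma_k\ge(k-j_0)\exp\big(-CB^2\sqrt{\log k}\big),
\]
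which is impossible for large $k$. This proves \eqref{sumbound}.

If $\Delta_n\le d/(\log n\log\log n)$ for some $d$ and all large $n$, then $\Delta_n\to0$ and $\Sigma_k\le(d/\log2+o(1))\log\log k$. Thus $d\ge c_m\log2$, which is \eqref{limsup}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm3}(i)]
Here $F=\Phi$, and we may assume that $C_1\Delta_n\le1$. Let $n\Fb(a)=2$ and $n\Fb(b)=1$. By Mills' ratio, $\tau:=(b/a-1)/2\sim\log2/(4\log n)$. With $\varrho(t)=t\phi(t)/\Fb(t)$,
\[
-\log Z_n(a)=\int_1^{W_n}\big(1+\varrho(aw)\big)\frac{dw}w,
\]
and likewise for $b$. The normal hazard rate is increasing, so $\varrho(bw)\ge(1+2\tau)\varrho(aw)$. For large $n$ we also have $\varrho(aw)\ge1$ and $\tau\le1$. Thus $1+\varrho(bw)\ge(1+\tau)(1+\varrho(aw))$ and, with $Z=Z_n(a)$,
\[
Z_n(b)\le Z^{1+\tau}\le Z-\tau Z(1-Z).
\]
Now \eqref{meanZ} and Lemma \ref{lem2} give $C\Delta_n\ge\E Z_n(a)-\E Z_n(b)\ge c_1\tau$.
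\end{proof}

We turn to the upper bounds. For $\nu>0$ let $\kappa_\nu=\int_0^{\pi/2}\cos^\nu\psi\,d\psi$, so that $\kappa_\nu\sim\sqrt{\pi/(2\nu)}$ as $\nu\to\infty$. With $\cos_+=\max(\cos,0)$, put
\[
T_{\nu,\theta}(x,y)=\frac1{2\kappa_\nu}\int_{-\pi}^{\pi}\min\big(x\cos_+^\nu(\psi-\theta),\,y\cos_+^\nu(\psi+\theta)\big)\,d\psi .
\]
This is the tail copula of the extremal $t$ law; see Opitz (2013). It is at most $\min(x,y)$ and is $1$-Lipschitz in each of $x$ and $y$. Let $L(\nu)=\nu^2/(2\nu+4)$. For $0<\lambda<2L(\nu)$, write $\Lambda_{\nu,\lambda}=T_{\nu,\theta}$, where
\begin{equation}\label{param}
\cos2\theta=1-\lambda/L(\nu),\qquad\text{that is,}\qquad\sin^2\theta=(\nu+2)\lambda/\nu^2 .
\end{equation}
It is known that $\Lambda_{\nu,\lambda}\to\Lambda_\lambda$ as $\nu\to\infty$ (Nikoloulopoulos et al., 2009). We need an exact relation between the two. Put
\[
w(\lambda)=\frac{\phi(\sqrt\lambda)}{2\sqrt\lambda},\qquad w_\nu(\lambda)=\frac{\cos^\nu\theta}{4\nu\kappa_\nu\tan\theta}.
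\]
Then $w_\nu\to w$ uniformly on compact subsets of $(0,\infty)$.

\begin{lemma}\label{lem5}
There is a positive random variable $S=S_{\nu,\lambda}$ such that, for $x,y>0$ and $z=\log(y/x)$,
\begin{align}
\Lambda_\lambda(x,y)&=w(\lambda)\sqrt{xy}\int_{\mathbb R}e^{-|z-\zeta|/2}\,e^{-\zeta^2/(8\lambda)}\,d\zeta,\label{repHR}\\
\Lambda_{\nu,\lambda}(x,y)&=w_\nu(\lambda)\sqrt{xy}\int_{\mathbb R}e^{-|z-\zeta|/2}\,\E e^{-\zeta^2S/(8\lambda)}\,d\zeta,\label{rept}
\end{align}
and $\P(|S-1|>\eta)\le2e^{-\nu\eta^2/8}$ for $0<\eta<1$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lem5}]
For $A,B>0$ we have $\min(xA,yB)=\sqrt{xyAB}\,e^{-|z-\zeta|/2}$ with $\zeta=\log(A/B)$. Taking $A=1$ and $B=e^{-\zeta_\lambda}$ gives \eqref{repHR}.

For \eqref{rept}, take $A=\cos^\nu(\psi-\theta)$ and $B=\cos^\nu(\psi+\theta)$ on $|\psi|<\pi/2-\theta$, and put $d=\zeta/(2\nu)$. Then $\tanh d=\tan\theta\tan\psi$. With $M=1+\sinh^2d/\sin^2\theta$, this substitution gives
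\[
\cos(\psi-\theta)\cos(\psi+\theta)=\frac{\cos^2\theta}M,\qquad\frac{d\psi}{d\zeta}=\frac1{2\nu M\tan\theta}.
\]
Hence $\Lambda_{\nu,\lambda}(x,y)=w_\nu(\lambda)\sqrt{xy}\int e^{-|z-\zeta|/2}M^{-N}d\zeta$, where $N=\nu/2+1$. The product formula for the sine and the partial fraction expansion of $1/\sin^2$ give
\[
M=\frac{|\sin(\theta+\mathrm id)|^2}{\sin^2\theta}=\prod_{k\in\mathbb Z}\Big(1+\frac{d^2}{(\theta+k\pi)^2}\Big),\qquad\sum_{k\in\mathbb Z}\frac{\sin^2\theta}{(\theta+k\pi)^2}=1 .
\]
Let $\Gamma_k$ be independent gamma variables with shape $N$ and scale one, and define
\[
S=\sum_{k\in\mathbb Z}\frac{\sin^2\theta}{(\theta+k\pi)^2}\,\frac{\Gamma_k}N .
\]
Then $M^{-N}=\E\exp(-Nd^2S/\sin^2\theta)$, and $Nd^2/\sin^2\theta=\zeta^2/(8\lambda)$ by \eqref{param}. This proves \eqref{rept}.

By convexity, $\E e^{tS}\le\E e^{t\Gamma_0/N}$ for all real $t$. Chernoff's bound therefore gives
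\[
\P(|S-1|>\eta)\le2e^{-N(\eta-\log(1+\eta))}\le2e^{-N\eta^2/4}.\qedhere
\]
\end{proof}

\begin{remark}\label{rem-t}
Lemma \ref{lem5} shows that $\Lambda_{\nu,\lambda}=\int\Lambda_{l}\,\mu(dl)$ with $\mu(dl)=w_\nu(\lambda)w(l)^{-1}\P(\lambda/S\in dl)$. Letting $y\to\infty$ shows that $\mu$ has mass at most one. Place the remaining mass at $\infty$, with $\Lambda_\infty=0$. Thus the extremal $t$ law is exactly of the form \eqref{limit}, for some $m$ with values in $(0,\infty]$. If $\P(R>r)=r^{-\nu}$ for $r\ge1$ and all $\theta_{ni}=\theta$, then $\Lambda^{(n)}=\Lambda_{\nu,\lambda}$ on $[0,n\kappa_\nu/\pi]^2$. By \eqref{logG}, this limit is reached with $\Delta_n=O(1/n)$.
\end{remark}

By Lemma \ref{lem5}, passing from $\Lambda_\lambda$ to $\Lambda_{\nu,\lambda}$ multiplies $1/\lambda$ by a random factor close to one. We now undo this smoothing by matching moments. This is where $m$ must be non-constant.

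\begin{lemma}\label{lem6}
Let $m$ be as in Theorem \ref{thm2}, and let $\sigma=1/(6+4/\gamma)$. For all large $\nu$ there is a probability density $v_\nu$ on $[0,1]$ such that $\sup|v_\nu-1|\to0$ as $\nu\to\infty$ and
\[
\Big|\int_0^1\Lambda_{\nu,m(s)}(x,y)v_\nu(s)\,ds-\Lambda(x,y)\Big|\le C\sqrt{xy}\,\exp(-c\nu^\sigma),\qquad x,y>0 .
\]
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lem6}]
Put $J=\lfloor\nu^\sigma\rfloor$ and $\eta=\sqrt{J/\nu}$, so that
\begin{equation}\label{small}
J^{2+2/\gamma}\eta\le\nu^{-\sigma/2}\to0 .
\end{equation}
The function $\xi(s)=1/m(s)$ is $\gamma$-H\"older, and its range $I\subset(0,\infty)$ is a compact interval of positive length. Let $\mathcal P$ be the space of real polynomials of degree at most $J$. We identify $P\in\mathcal P$ with the function $P(\xi(s))$ on $[0,1]$, and write
\[
\|P\|_\infty=\max_I|P|,\qquad\langle f,g\rangle=\int_0^1f(s)g(s)w(m(s))\,ds,\qquad\|f\|_2=\langle f,f\rangle^{1/2}.
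\]
Markov's inequality (see Borwein and Erd\'elyi, 1995) states that $\|P'\|_\infty\le2J^2|I|^{-1}\|P\|_\infty$. Thus $|P(\xi(s))|\ge\|P\|_\infty/2$ within distance $cJ^{-2/\gamma}$ of a maximizing $s$, and so
\begin{equation}\label{nik}
\|P\|_\infty\le CJ^{1/\gamma}\|P\|_2 .
\end{equation}

Let $\widetilde S_s=S_{\nu,m(s)}$ if $|S_{\nu,m(s)}-1|\le\eta$, and $\widetilde S_s=1$ otherwise. Put $KP(s)=\E P(\xi(s)\widetilde S_s)$. Taylor's formula and repeated use of Markov's inequality give, for large $\nu$,
\begin{equation}\label{KP}
\sup_s|KP(s)-P(\xi(s))|\le\sum_{j\ge1}\frac{(CJ^2\eta)^j}{j!}\|P\|_\infty\le CJ^{2+1/\gamma}\eta\,\|P\|_2 .
\end{equation}
By \eqref{small}, it follows that $\langle KP,P\rangle\ge\frac12\|P\|_2^2$ on $\mathcal P$. The bilinear form $\langle KP,Q\rangle$ on $\mathcal P$ is therefore non-degenerate. So there is $Q\in\mathcal P$ with $\langle KP,Q\rangle=\langle P-KP,1\rangle$ for all $P\in\mathcal P$, that is,
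\begin{equation}\label{match}
\langle KP,1+Q\rangle=\langle P,1\rangle,\qquad P\in\mathcal P .
\end{equation}
Taking $P=Q$ and using \eqref{KP} gives $\|Q\|_2\le CJ^{2+1/\gamma}\eta$. Hence $\|Q\|_\infty\to0$ by \eqref{nik} and \eqref{small}. The function
\[
u_\nu(s)=\big(1+Q(\xi(s))\big)\frac{w(m(s))}{w_\nu(m(s))}
\]
thus tends to one uniformly. In particular, it is positive for large $\nu$.

Let $b=2\max I$ and $t\ge0$. The function $\xi\mapsto e^{-t\xi}$ is bounded by one on the complex disc $|\xi-b|\le b$. By Cauchy's estimates, its Taylor polynomial of degree $J$ at $b$ approximates it within $Ce^{-cJ}$ on $[\frac12\min I,b]$, uniformly in $t$. This interval contains $\xi(s)$ and $\xi(s)\widetilde S_s$. Insert the polynomial in \eqref{match}, and use $\P(\widetilde S_s\ne S_{\nu,m(s)})\le2e^{-J/8}$. We obtain
\[
\sup_{t\ge0}\Big|\int_0^1w_\nu(m(s))\,\E e^{-tS_{\nu,m(s)}/m(s)}\,u_\nu(s)\,ds-\int_0^1w(m(s))e^{-t/m(s)}\,ds\Big|\le Ce^{-c_3J}.
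\]
With $t=\zeta^2/8$, Lemma \ref{lem5} now gives
\begin{equation}\label{unnorm}
\Big|\int_0^1\Lambda_{\nu,m(s)}(x,y)u_\nu(s)\,ds-\Lambda(x,y)\Big|\le C\sqrt{xy}\,e^{-c_3J}.
\end{equation}

It remains to normalize $u_\nu$. Take $x=1$ and $y=e^{c_3J}$. By \eqref{target}, $0\le1-\Lambda(1,y)\le Ce^{-c_3J}$. For $\lambda$ in the range of $m$,
\[
1-\Lambda_{\nu,\lambda}(1,y)=\frac1{2\kappa_\nu}\int_{-\pi/2}^{\pi/2}\big(\cos^\nu\psi-y\cos_+^\nu(\psi+2\theta)\big)_+\,d\psi .
\]
The integrand vanishes unless $\tan\psi\sin2\theta>\cos2\theta-y^{-1/\nu}$. For large $\nu$, \eqref{param} shows that the right side of this inequality is at least $cJ/\nu$ and that $\sin2\theta\le C\nu^{-1/2}$. So where the integrand is positive we have $\tan\psi\ge cJ/\sqrt\nu$, and hence $\cos^{\nu/2}\psi\le e^{-cJ^2}$, as $J^2\le\nu$. Therefore
\[
0\le1-\Lambda_{\nu,\lambda}(1,y)\le e^{-cJ^2}\kappa_{\nu/2}/\kappa_\nu\le Ce^{-cJ^2}.
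\]
Now \eqref{unnorm} gives $|\int_0^1u_\nu-1|\le Ce^{-cJ}$. Since $\Lambda_{\nu,\lambda}(x,y)\le\sqrt{xy}$ for all $x,y$, the density $v_\nu=u_\nu/\int_0^1u_\nu$ has the required properties.
\end{proof}

\begin{proof}[\bf Proof of Theorems \ref{thm2} and \ref{thm3}(ii)]
Let $h(t)=-\log\P(R>e^t)$. Thus $h(t)=t(\log t)^p$, $t\ge1$, in Theorem \ref{thm2}, and $h(t)=e^{2t}/2$ in the normal case. In both cases $h$ is convex for $t>1$, and $\kappa_{h'(t)}e^{-h(t)}$ decreases continuously to zero. For large $n$, define $t_n$, $\nu=\nu_n$ and $\eps=\eps_n$ by
\[
n\kappa_{h'(t_n)}e^{-h(t_n)}=\pi,\qquad\nu=h'(t_n),\qquad\eps=h''(t_n)/\nu^2 .
\]
Since $\log h'=o(h)$, we have $h(t_n)\sim\log n$. It follows that
\begin{align*}
\nu&\sim(\log\log n)^p,&\eps&\sim\frac p{\log n\log\log n}&&\text{in Theorem \ref{thm2}},\\
\nu&\sim2\log n,&\eps&\sim\frac1{\log n}&&\text{in the normal case}.
\end{align*}
We shall show that $\Delta_n=O(\eps)$.

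Put $L_n=L(\nu)\sim\nu/2$, and define $s_{ni}$ by $\int_0^{s_{ni}}v_\nu=i/n$. Then $\max_i|s_{ni}-i/n|\le\sup|v_\nu-1|\to0$, and $s_{ni}-s_{n,i-1}\le2/n$ for large $n$. The function $\theta\mapsto T_{\nu,\theta}(x,y)$ is Lipschitz with constant $C\nu^{3/2}(x+y)$. On the range of $m$, the map $\lambda\mapsto\theta$ in \eqref{param} is Lipschitz with constant $C\nu^{-1/2}$. So for the correlations \eqref{design}, Lemma \ref{lem6} gives
\begin{equation}\label{grid}
\Big|\frac1n\sum_{i=1}^nT_{\nu,\theta_{ni}}(x,y)-\Lambda(x,y)\Big|\le C(x+y)\big(\nu n^{-\gamma}+e^{-c\nu^\sigma}\big)\le C\eps(x+y).
\end{equation}
In the case of Theorem \ref{thm2}, the last step uses $p\sigma>1$.

Next we compare the tail of $R$ with a power tail. For $v\ge-\nu$ and large $n$, both choices of $h$ satisfy $0\le h''(t_n+v/\nu)\le Ch''(t_n)e^{|v|/4}$. Hence
\[
0\le h(t_n+v/\nu)-h(t_n)-v\le C\eps v^2e^{|v|/4}.
\]
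Put $r(u)=e^{t_n}u^{-1/\nu}$, with $r(0)=\infty$. Taking $v=-\log u$, we get
\begin{equation}\label{power}
\Big|\frac{n\kappa_\nu}\pi\P(R>r(u))-u\Big|\le C\eps(u^{1/2}+u^2),\qquad0\le u\le e^\nu .
\end{equation}
In \eqref{model}, given $\Psi=\psi$, the event $\{X>r(u_1),Y>r(u_2)\}$ is $\{R>r(u)\}$ with
\[
u=\min\big(u_1\cos_+^\nu(\psi-\theta),\,u_2\cos_+^\nu(\psi+\theta)\big)\le u_1\cos_+^\nu(\psi-\theta).
\]
Integrate \eqref{power} over $\psi$ and use $\kappa_{\nu/2}+\kappa_{2\nu}\le C\kappa_\nu$. Uniformly in $\theta$ and $0<u_1,u_2\le e^\nu$,
\begin{equation}\label{joint}
\big|n\P(X>r(u_1),Y>r(u_2))-T_{\nu,\theta}(u_1,u_2)\big|\le C\eps(1+u_1^2).
\end{equation}
With $\theta=0$ and $u_1=u_2=u$, this reads $|n\Fb(r(u))-u|\le C\eps(1+u^2)$.

Let $0<x,y\le\log(1/\eps)$. For large $n$ we have $x+1\le e^\nu$ and $n\Fb(r(x+1))\ge x$. By continuity, there is $u_1\in(0,x+1]$ with $n\Fb(r(u_1))=x$, and then $|u_1-x|\le C\eps(1+x^2)$. Choose $u_2$ for $y$ in the same way. Now \eqref{joint}, the Lipschitz property of $T_{\nu,\theta}$ and \eqref{grid} give
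\[
|\Lambda^{(n)}(x,y)-\Lambda(x,y)|\le C\eps(1+x^2+y^2).
\]
By \eqref{logG}, a bound of the same form holds for $|\log G_n-\log G|$. Both $G_n$ and $G$ are at most $e^{-\max(x,y)}$, so
\[
|G_n(x,y)-G(x,y)|\le C\eps(1+x^2+y^2)e^{-\max(x,y)}\le C\eps .
\]
This extends to $xy=0$ by continuity. If $\max(x,y)>\log(1/\eps)$, then both $G_n$ and $G$ are at most $\eps$. Hence $\Delta_n=O(\eps)$, as required.
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Borwein, P. and Erd\'elyi, T. (1995). \emph{Polynomials and Polynomial Inequalities}. Springer, New York.

Craig, J. W. (1991). A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. \emph{Proc. IEEE MILCOM}, 571--575.

Engelke, S., Kabluchko, Z. and Schlather, M. (2015). Maxima of independent, non-identically distributed Gaussian vectors. \emph{Bernoulli} 21, 38--61.

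Frick, M. and Reiss, R.-D. (2013). Expansions and penultimate distributions of maxima of bivariate normal random vectors. \emph{Statist. Probab. Lett.} 83, 2563--2568.

Gu, H.-M. and Lau, K.-S. (1984). Integrated Cauchy functional equation with an error term and the exponential law. \emph{Sankhy\=a A} 46, 339--354.

Hashorva, E. (2005). Elliptical triangular arrays in the max-domain of attraction of H\"usler--Reiss distribution. \emph{Statist. Probab. Lett.} 72, 125--135.

Hashorva, E., Peng, Z. and Weng, Z. (2016). Higher-order expansions of distributions of maxima in a H\"usler--Reiss model. \emph{Methodol. Comput. Appl. Probab.} 18, 181--196.

H\"usler, J. and Reiss, R.-D. (1989). Maxima of normal random vectors: between independence and complete dependence. \emph{Statist. Probab. Lett.} 7, 283--286.

Lau, K.-S. and Rao, C. R. (1982). Integrated Cauchy functional equation and characterizations of the exponential law. \emph{Sankhy\=a A} 44, 72--90.

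Liao, X., Peng, L., Peng, Z. and Zheng, Y. (2016a). Dynamic bivariate normal copula. \emph{Sci. China Math.} 59, 955--976.

Liao, X. and Peng, Z. (2014). Convergence rate of maxima of bivariate Gaussian arrays to the H\"usler--Reiss distribution. \emph{Stat. Interface} 7, 351--362.

Liao, X. and Peng, Z. (2015). Asymptotics and statistical inferences on independent and non-identically distributed bivariate Gaussian triangular arrays. arXiv:1505.03431.

Liao, X., Weng, Z. and Peng, Z. (2016b). Second-order asymptotics on distributions of maxima of bivariate elliptical arrays. arXiv:1608.02091.

Manner, H. and Segers, J. (2011). Tails of correlation mixtures of elliptical copulas. \emph{Insurance Math. Econom.} 48, 153--160.

Nikoloulopoulos, A. K., Joe, H. and Li, H. (2009). Extreme value properties of multivariate $t$ copulas. \emph{Extremes} 12, 129--148.

Opitz, T. (2013). Extremal $t$ processes: elliptical domain of attraction and a spectral representation. \emph{J. Multivariate Anal.} 122, 409--413.

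Wang, R., Liao, X. and Peng, Z. (2017). Second-order expansions for maxima of dynamic bivariate normal copulas. arXiv:1702.01234.

\endgroup
\end{document}
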